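\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dr}{\,\frac{\mathrm dr}{r}}
\newcommand{\dy}{\,\frac{\mathrm dy}{y}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Sharp constants for the Wasserstein distance between a random measure and its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

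\begin{document}
\maketitle

\begin{abstract}
Butez, Dallaporta and García-Zelada bounded the $p$-Wasserstein distance between a random measure and its mean in terms of the moments of the masses of cubes. Under their hypotheses we prove a bound of smaller order for every $p>1$. Once a moment of order larger than $2$ is controlled, the leading constant is explicit, and it is optimal for the quadratic cost. If moreover the squared fluctuations obey a law of large numbers across scales, we find the exact asymptotics of the cost for all $p\geq1$ and $d\geq2$. No independence, stationarity, isotropy or Gaussian limit is assumed. The results apply to mixing point processes and to weakly hyperuniform determinantal processes.
\end{abstract}

\section{Introduction}

Transporting $N$ independent uniform points of a square of area $N$ onto the Lebesgue measure has an average cost $W_p^p$ of order $N(\log N)^{p/2}$ \cite{AKT,Ledoux}. For $p=2$ the constant is $1/(4\pi)$, as proved in \cite{AST} following the ansatz of \cite{CLPS}. The other exponents were understood only recently. Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} found the exact asymptotics of the bipartite cost on the torus for every $p\geq1$, and Huang, Wang, Wu and Meng \cite{HWWM} treated $p=1$ on the square.

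For dependent points, a very general estimate is due to Butez, Dallaporta and García-Zelada \cite[Theorems 2 and 4]{BDG}. Let $\mu_N$ be a random measure on a cube of volume $N$ in $\R^d$, whose mean has a density between $a$ and $A$, and let $\overline\mu_N$ be the multiple of the mean that has the same mass as $\mu_N$. If the mass of every cube $B$ with $|B|\geq1$ fluctuates by at most $|B|^{(d-1)/d}g(|B|)$ in $L^p$, with $g$ monotone, then
\begin{equation}\label{eq:BDG}
\E[W_p^p(\mu_N,\overline\mu_N)]\leq C_{p,d}\,a^{1-2p}A^p\,N\Big(1+g(1)+g(N)+\int_1^Ng(y)\dy\Big)^p .
\end{equation}
For independent points in the plane this gives $(\log N)^p$ instead of $(\log N)^{p/2}$. For stationary planar processes and $p=2$, Huesmann and Leblé \cite{HL} showed that the integral of $g^2$ already controls the cost.

What is the true leading term in \eqref{eq:BDG}? We give two answers. First, for $p>2$ and under the same hypotheses,
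\[
\E[W_p^p(\mu_N,\overline\mu_N)]\leq(1+\eps)\,a^{1-p}N\Big(\frac{p-1}{d\,w_d}\int_1^Ng(y)^2\dy\Big)^{p/2}+CN\big(1+g(1)+g(N)\big)^p,
\]
where $w_d$ is an explicit number attached to the cube. The same formula then bounds the quadratic cost, and there $w_d$ is optimal. Second, when the fluctuations satisfy a law of large numbers across scales, we replace the inequality by an equivalent,
\[
W_p^p(\mu_N,\overline\mu_N)\sim c\,N\Big(\int_1^Ng(y)^2\dy\Big)^{p/2},
\]
and we identify $c$. It depends only on the mean density, on the local strength of the fluctuations and on the distribution of their directions. Both results come from an Itô formula in which the scale plays the role of time. That formula is proved by an integration by parts in space, which is why no independence is needed.

Section \ref{sec:background} fixes the notation and defines the constants. The results are stated in Section \ref{sec:results}, applied in Section \ref{sec:app} and compared with earlier work in Section \ref{sec:comments}. Section \ref{sec:proofs} contains the proofs.

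\section{Background}\label{sec:background}

\subsection{Random measures and linear statistics}

Let $d\geq2$, $N\geq1$, $L=N^{1/d}$ and $Q_N=[0,L]^d$. Cubes and boxes have sides parallel to the axes. For a random measure $\mu_N$ on $Q_N$ with an absolutely continuous mean, set
\[
\overline\mu_N=\frac{\mu_N(Q_N)}{\E[\mu_N(Q_N)]}\,\E[\mu_N],\qquad \xi_N=\mu_N-\E[\mu_N].
\]
Measures and scalar functions on $Q_N$ are extended to $\R^d$ by successive reflections in the faces, which makes them $2L$-periodic. A \emph{test function} is a real function in $C_c^\infty(\R^d)$. The fluctuation at scale $r$ around $x$ is measured by
\[
X_r^\psi(x)=r^{1-d}\int\psi\Big(\frac{x-y}{r}\Big)\dd\xi_N(y).
\]
This is understood componentwise if $\psi$ is vector valued. Note that $r\partial_iX_r^\psi=X_r^{\partial_i\psi}$, and that $X_{\ell r}^\psi=X_r^{\psi^{[\ell]}}$ with $\psi^{[\ell]}=\ell^{1-d}\psi(\cdot/\ell)$.

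\subsection{Wasserstein distance}

For two measures of equal mass, $W_p^p$ is the infimum of $\int|x-y|^p\dd\Pi$ over their couplings $\Pi$. We call a vector field $J$ a \emph{flux} for a signed measure $\eta$ on $Q_N$ if $\int_{Q_N}f\dd\eta=\int_{Q_N}\nabla f\cdot J$ for all Lipschitz $f$. If two densities $\varrho_0,\varrho_1$ are bounded below by a positive function $\varrho$, and $J$ is a flux for $\varrho_1-\varrho_0$, then
\begin{equation}\label{eq:BB}
W_p^p(\varrho_0,\varrho_1)\leq\int_{Q_N}|J|^p\varrho^{1-p}.
\end{equation}
For $p>1$ this is the Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS} along the linear interpolation. For $p=1$ it follows from Kantorovich duality.

\subsection{Scale invariant fluctuations}

Let $\Sp$ be a half-sphere of $\R^d$ containing exactly one of $\pm\theta$ for every unit vector $\theta$, and let $\hat\psi(k)=\int\psi(x)e^{-\mathrm ik\cdot x}\dd x$. For a finite measure $\lambda$ on $\Sp$, put
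\[
\cQ_\lambda(\psi,\psi')=\mathrm{Re}\int_{\Sp}\int_0^\infty\hat\psi(k\theta)\cdot\overline{\hat\psi'(k\theta)}\,k\dd k\dd\lambda(\theta),\qquad\cQ_\lambda(\psi)=\cQ_\lambda(\psi,\psi).
\]
These are the covariances that are invariant under translations and under $\psi\mapsto\psi^{[\ell]}$. If $d=2$ and $\lambda$ is the uniform probability $\lambda_{\rm u}$, then $\cQ_\lambda(\psi)=2\pi\int\psi^2$, which corresponds to white noise.

Our first constant is attached to the cube $\square=[-\frac12,\frac12]^d$:
\[
w(\theta)=\int_0^\infty|\hat 1_\square(k\theta)|^2\,k\dd k=\int_0^\infty\prod_{i=1}^d\Big(\frac{\sin(k\theta_i/2)}{k\theta_i/2}\Big)^2k\dd k,\qquad w_d=\inf_{\theta\in\Sp}w(\theta)\in(0,\infty).
\]
In the plane, the diagonal direction gives $w_2\leq8\log2<2\pi$.

For the second constant, let $\lambda$ be a probability and let $\cW$ be a Gaussian white noise on $[0,1]\times\Sp$ with intensity $\mathrm dt\otimes\lambda$, filtered by the time $t$. Expectations involving $\cW$ are written $\EE$. Define
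\begin{equation}\label{eq:kappa}
\kappa_p(\lambda)=\inf\ \EE\Big|\int v(t,\theta)\,\cW(\mathrm dt,\mathrm d\theta)\Big|^p,
\end{equation}
where the infimum runs over bounded predictable $\R^d$-valued $v$ such that $v(t,\theta)\cdot\theta=1$. The Itô isometry gives $\kappa_2(\lambda)=1$. Moreover $\kappa_p(\lambda)>0$. Indeed, stop the martingale $\int\theta\dd\cW$ at the time $\tau\leq1$ at which it leaves the unit ball or the time runs out. Pairing with it gives $\EE|\int v\dd\cW|\geq\EE[\tau]$ for every admissible $v$.

\section{Results}\label{sec:results}

The hypotheses of the first theorem are those of \cite{BDG}, where $q=p$.

\begin{theorem}\label{thm:bound}
Let $1\leq p\leq q$ and let $\mu_N$ be a random measure on $Q_N$ with the following properties.
\begin{enumerate}
\item\label{H1} For some monotone $g:[1,N]\to(0,\infty)$ and every cube $B\subset Q_N$ with $|B|\geq1$,
\[
\E\big[|\mu_N(B)-\E[\mu_N(B)]|^q\big]^{1/q}\leq|B|^{\frac{d-1}{d}}g(|B|).
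\]
\item\label{H2} The measure $\E[\mu_N]$ has a density with values in $[a,A]$, where $0<a\leq1\leq A$.
\end{enumerate}
Set
\[
\Lambda_N=\Big(\frac1d\int_1^Ng(y)^2\dy\Big)^{1/2},\qquad G_N=1+g(1)+g(N).
\]
If $q>2$, then for every $\eps>0$ there is $C=C(d,p,q,a,A,\eps)$ such that
\begin{equation}\label{eq:main}
\E[W_p^p(\mu_N,\overline\mu_N)]\leq(1+\eps)\,a^{1-p}\Big(\frac{\max(1,p-1)}{w_d}\Big)^{p/2}N\Lambda_N^p+CNG_N^p .
\end{equation}
If $1<p=q\leq2$, then there is $C=C(d,p,a,A)$ such that
\begin{equation}\label{eq:smallp}
\E[W_p^p(\mu_N,\overline\mu_N)]\leq CN\Big(G_N^p+\int_1^Ng(y)^p\dy\Big).
\end{equation}
\end{theorem}

Since $g\leq G_N$, both bounds imply \eqref{eq:BDG} up to the value of the constant. Section \ref{sub:waves} shows that the power of $a$ in \eqref{eq:main} is optimal. It also shows that, for $p=2$, no number larger than $w_d$ makes \eqref{eq:main} true for all $q>2$. In the plane, the optimal coefficient of $a^{-1}N\int_1^Ng^2\,\mathrm dy/y$ is therefore $1/(2w_2)$. This is strictly larger than the value $1/(4\pi)$ of independent points.

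We now turn to exact asymptotics. For $t\in[0,1]$, define the scale $R(t)\in[1,L]$ by
\[
\int_{R(t)}^Lg(r^d)^2\dr=t\,\Lambda_N^2 ,
\]
so that $R$ decreases from $L$ to $1$.

\begin{theorem}\label{thm:exact}
Let $p\geq1$ and $q>\max(p,2)$. Let $g:[1,\infty)\to(0,\infty)$ be monotone, with $\Lambda_N\to\infty$ and $g(N)=o(\Lambda_N)$ as the real number $N$ tends to infinity. Consider a sequence of random measures $\mu_N$, $N\to\infty$, satisfying Hypotheses \ref{H1} and \ref{H2} with the same $g,a,A$. Let $z$ be an independent uniform point of $[0,1]^d$, and assume the following.
\begin{enumerate}\setcounter{enumi}{2}
\item\label{H3} The density of $\E[\mu_N]$ at $Lz$ converges in probability to some $\rho(z)$.
\item\label{H4} There are a probability $\lambda$ on $\Sp$ and a bounded measurable $\sigma:[0,1]^d\to(0,\infty)$ such that, for all test functions $\psi$ and all $0<s<t<1$,
\[
\frac1{\Lambda_N^2}\int_{R(t)}^{R(s)}X_r^\psi(Lz)^2\dr\longrightarrow(t-s)\,\sigma(z)^2\cQ_\lambda(\psi)\quad\text{in probability.}
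\]
\end{enumerate}
Then
\[
\frac{W_p^p(\mu_N,\overline\mu_N)}{N\Lambda_N^p}\longrightarrow\kappa_p(\lambda)\int_{[0,1]^d}\sigma^p\rho^{1-p}\qquad\text{in }L^1(\mathbb P).
\]
\end{theorem}

The conditions on $g$ hold whenever $g$ is slowly varying and $\int^\infty g^2\,\mathrm dy/y=\infty$ \cite[Proposition 1.5.9a]{BGT}. Multiplying $g$ by a constant divides $\sigma$ by the same constant, so the constant in Hypothesis \ref{H1} does not matter here. Since $\log(R(s)/R(t))\geq(t-s)\Lambda_N^2/G_N^2$, we have $1\ll R(t)\ll L$ for $0<t<1$. In particular, the reflections play no role in Hypothesis \ref{H4}.

Hypothesis \ref{H4} is a law of large numbers, and it does not force the linear statistics to be asymptotically Gaussian (Section \ref{sub:lacunary}). It does follow from a central limit theorem at one scale at a time.

\begin{proposition}\label{prop:CLT}
In Theorem \ref{thm:exact}, suppose that $g$ is slowly varying. Then Hypothesis \ref{H4} follows from Hypotheses \ref{H1}, \ref{H2} and this condition: for every sequence $1\ll r_N\ll L$, almost every $z\in[0,1]^d$ and every test function $\psi$, the variable $X_{r_N}^\psi(Lz)/g(r_N^d)$ converges in law to $\mathcal N(0,\sigma(z)^2\cQ_\lambda(\psi))$.
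\end{proposition}

\subsection*{The case of determinantal point processes}

For these processes, everything can be read off the structure factor $\mathsf S$. In the plane and at unit intensity, it is the function with values in $[0,1]$ such that $\Var\int f\dd\mu=(2\pi)^{-2}\int|\hat f|^2\mathsf S$. Hyperuniformity means that $\mathsf S(0)=0$.

\begin{corollary}\label{cor:DPP}
Let $\mu$ be a stationary Hermitian determinantal point process on $\R^2$ of unit intensity, and let $\mu_N=\mu|_{Q_N}$. Suppose that $\mathsf S(k)\sim g(|k|^{-2})^2$ as $k\to0$, where $g$ is positive, monotone, slowly varying and $\int^\infty g^2\,\mathrm dy/y=\infty$. Then, for every $p\geq1$,
\[
\E[W_p^p(\mu_N,\overline\mu_N)]\sim\kappa_p(\lambda_{\rm u})\,N\Big(\frac1{4\pi}\int_1^Ng(y)^2\dy\Big)^{p/2}.
\]
\end{corollary}

\section{Application to some specific random measures}\label{sec:app}

In this section, $\mu_N$ is the restriction to $Q_N$ of a stationary random measure $\mu$.

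\subsection{Mixing point processes}

Let $\mu$ be a planar point process of intensity $\rho$ whose reduced cumulant measures all have finite total variation (Brillinger mixing). Assume that $\Var\mu(Q_N)\sim vN$ with $v>0$. For bounded compactly supported $f$, every cumulant of $\int f(x/r)\dd\mu(x)$ is $O(r^2)$. This gives Hypothesis \ref{H1} for every $q$, with $g$ constant, and the central limit theorem of Proposition \ref{prop:CLT}. Hence, for every $p\geq1$,
\[
\E[W_p^p(\mu_N,\overline\mu_N)]\sim\kappa_p(\lambda_{\rm u})\,\rho^{1-p}N\Big(\frac{v\log N}{4\pi}\Big)^{p/2}.
\]

\subsection{Weakly hyperuniform point processes}

Let $0<b\leq1$. Let $D\subset\R^2$ be a set of area $4\pi^2$ made of discs at mutual distance at least $1$. Apart from finitely many, the discs have radii $2^{-n}$, and those of radius $2^{-n}$ have total area asymptotic to $n^{-1-b}$. The determinantal process with kernel $(2\pi)^{-2}\int_De^{\mathrm ik\cdot(x-y)}\dd k$ has structure factor
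\[
\mathsf S(k)=\frac{|D\setminus(D+k)|}{4\pi^2}\sim c\,(\log|k|^{-2})^{-b}\qquad(k\to0)
\]
for some $c>0$. Indeed, a disc of radius $r\leq|k|/2$ contributes its whole area to $|D\setminus(D+k)|$, and a larger one contributes a fraction $O(|k|/r)$ of it. The process is hyperuniform, and Corollary \ref{cor:DPP} gives
\[
\E[W_p^p(\mu_N,\overline\mu_N)]\sim\kappa_p(\lambda_{\rm u})\,N\Big(\frac c{4\pi}\Big)^{p/2}\times
\begin{cases}\big((\log N)^{1-b}/(1-b)\big)^{p/2}&\text{if }b<1,\\ (\log\log N)^{p/2}&\text{if }b=1.\end{cases}
\]

\subsection{Random waves and the optimality of $w_d$}\label{sub:waves}

Let $\lambda$ be a probability on $\Sp$ with $\bar w=\int w\dd\lambda<\infty$, and let $\delta_n=\sqrt{n+1}-\sqrt n$. Take independent variables $\theta_n$ of law $\lambda$, $U_n$ uniform on $[0,2\pi]$, and $k_n$ with $-\log k_n$ uniform on $[\sqrt n,\sqrt{n+1}]$. Let $\mu$ have density
\[
a+\sum_{n\geq n_0}\sqrt{2\delta_n}\,k_n\cos(k_n\theta_n\cdot x+U_n),
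\]
which is positive if $n_0$ is large. Away from the boundary, $X_r^\psi(x)$ is a sum of independent centered terms bounded by $\sqrt{2\delta_n}\,rk_n|\hat\psi(rk_n\theta_n)|$. Its variance is the integral defining $\cQ_\lambda(\psi)$, restricted to $k\leq re^{-\sqrt{n_0}}$.

For a test function, the terms tend to $0$ uniformly as $r\to\infty$, so Lindeberg's theorem applies. For $\psi=1_\square$, the terms are uniformly bounded and the variance is at most $\bar w$, so all moments are bounded. Interpolating between $L^2$ and $L^4$, we see that Hypothesis \ref{H1} holds for every $q$ with a constant $g=c_q$, and that we can take $c_q^2\to\bar w$ as $q\downarrow2$. Proposition \ref{prop:CLT} and Theorem \ref{thm:exact}, with $\sigma=1/c_q$, give
\[
\E[W_p^p(\mu_N,\overline\mu_N)]\sim\kappa_p(\lambda)\,a^{1-p}N(\log L)^{p/2}=\kappa_p(\lambda)\,a^{1-p}c_q^{-p}N\Lambda_N^p .
\]
The power of $a$ in \eqref{eq:main} is thus optimal. Taking $p=2$, $q$ close to $2$ and $\lambda=\delta_\theta$ with $w(\theta)$ close to $w_d$ proves the optimality of $w_d$.

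In this example the variance of the mass of a ball does not depend on $\lambda$, but the cost does. Indeed $\kappa_p(\delta_\theta)=\EE|\mathcal N(0,1)|^p$, whereas the choice $v=\theta$ gives $\kappa_p(\lambda_{\rm u})\leq\EE|\mathcal N(0,I_d/d)|^p$, which is strictly smaller for $p>2$.

\subsection{An example without Gaussian fluctuations}\label{sub:lacunary}

Keep $\theta_n$ and $U_n$ as above, assume that $\lambda$ gives no mass to a neighborhood of the coordinate axes, and take the density $1+\sum_{n\geq1}2^{-n}\cos(2^{-n}\theta_n\cdot x+U_n)$. Away from the boundary, $X_r^\psi$ is bounded by a deterministic constant, both for test functions and for $1_\square$. So Hypothesis \ref{H1} holds with $g$ constant, and there is no nondegenerate Gaussian limit.

Expand the square in Hypothesis \ref{H4}. The terms containing the phases $U_n,U_{n'}$ are centered, orthogonal, and of size $O(2^{-|n-n'|})$, so their sum is $O(\sqrt{\log L})$ in $L^2$. Up to a bounded error, the other terms are the independent variables $\frac12\int_0^\infty|\hat\psi(k\theta_n)|^2k\dd k$, one for each dyadic scale. Hence Hypothesis \ref{H4} holds, and $\E[W_p^p(\mu_N,\overline\mu_N)]\sim\kappa_p(\lambda)N(\frac12\log_2L)^{p/2}$.

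\section{Related results and comments}\label{sec:comments}

The transport of hyperuniform processes was studied at the same time in \cite{BDG}, \cite{HL} and \cite{LRY}, and García Arias \cite{GA} has carried \eqref{eq:BDG} over to compact manifolds. These works concern orders of magnitude. The case $p=2$ of \eqref{eq:smallp} is a finite volume, nonstationary counterpart of the bound of \cite{HL}.

For independent points, sharp results include \cite{AST,AGT} for $p=2$, the reduction to a nonlinear Poisson equation in \cite{AVT}, and the solutions \cite{AGGT,HWWM}. The quadratic linearization was extended to some correlated samples in \cite{CM}. We claim no novelty for the existence of the limit for independent uniform points. The description of that limit by a variational problem for martingales is due to \cite{AGGT}, and \eqref{eq:kappa} is a problem of the same kind, in any dimension and with an arbitrary distribution of directions. Truncation of gradients is also used in \cite{HWWM}. What is new in Theorem \ref{thm:exact} is that moment bounds and a law of large numbers suffice. We know of no earlier exact asymptotics in this divergent regime for dependent points with $p\neq2$, or for hyperuniform processes.

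Some of our tools have classical origins. Lemma \ref{lem:linear} combines the dyadic interpolation of \cite{AKT,BDG} with a Calderón--Zygmund stopping time. Lemma \ref{lem:sum} is an inequality of Littlewood--Paley type. The principle that a sum over scales, seen from a random point, behaves like a martingale is familiar from Makarov's work \cite{Makarov}. The link between even Fourier multipliers and martingale transforms is developed in \cite{GMS}.

Two questions remain. We have proved that the constant in \eqref{eq:main} is optimal only for $p=2$. And for $p=q\leq2$, the error term of Lemma \ref{lem:linear} has the order of the main term, so our method gives no explicit constant in \eqref{eq:smallp}.

\section{Proofs}\label{sec:proofs}

After four lemmas, the results are proved in the order of Section \ref{sec:results}. We assume Hypotheses \ref{H1} and \ref{H2} with $q>1$ and drop the index $N$. We write $m$ for $\E[\mu]$ and for its density, and $h(r)=g(r^d)$. Thus $h\leq G$ and $\Lambda^2=\int_1^Lh^2\,\mathrm dr/r$.

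The average of a field $Z$ over a period is $\av Z$, and its average over $Q$ is $\av Z_Q$. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $\nn Z_q=(\E\av{|Z|^q})^{1/q}$. The exponent conjugate to $q$ is $q'$. Constants may depend on $d,p,q,a,A$ and on the test functions involved. In Sections \ref{sub:prelim} and \ref{sub:proof1} they do not depend on $N$, $g$ or $\mu$. We fix a smooth radial probability density $\phi$ supported in the unit ball, and set $\phi_r=r^{-d}\phi(\cdot/r)$.

\subsection{Preliminary estimates}\label{sub:prelim}

For $1\leq r\leq L$, let
\[
\tilde h(r)=\frac{1+h(1)}r+\sum_{1\leq2^n\leq r}2^{-n}h(2^{-n}r),\qquad H(r)=\tilde h(r)+G\Big(\frac rL\Big)^{1/q}.
\]
By Minkowski's inequality, for $\alpha\geq1$ and $1\leq r_0\leq r_1\leq L$,
\begin{equation}\label{eq:H}
H\leq CG,\qquad\Big(\int_{r_0}^{r_1}H^\alpha\dr\Big)^{1/\alpha}\leq C\Big(\int_{r_0}^{r_1}h^\alpha\dr\Big)^{1/\alpha}+CG .
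\end{equation}

\begin{lemma}[One scale]\label{lem:one}
Let $\psi$ be a test function and $1\leq r\leq L$. Then $\nn{X_r^\psi}_q\leq C_\psi H(r)$. If $x\in Q$ is at distance at least $c_\psi r$ from $\partial Q$, then $\|X_r^\psi(x)\|_q\leq C_\psi\tilde h(r)$. The constants $c_\psi$ and $C_\psi/\|\psi\|_{C^{d+1}}$ depend on $\psi$ only through a ball containing its support. Moreover, for all $\delta>0$,
\begin{equation}\label{eq:cube}
\nn{X_r^{1_\square*\phi_\delta}}_q\leq\nn{X_r^{1_\square}}_q\leq h(r)+CG(r/L)^{1/q}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu$ is positive, a set covered by $n$ unit cubes of $Q$ has $|\xi|$-mass at most $n(2A+h(1))$ in $L^q(\mathbb P)$. We call this the crude bound.

\emph{Boxes.} Let $\mathsf M$ be the supremum of $r^{1-d}\|\xi(P)\|_q$ over $r\in[1,L]$ and boxes $P\subset Q$ with sides at most $r$. It is finite by the crude bound. Take such a box and let $\eta=d^{-2}2^{-d-1}$. If $\eta r<1$, the crude bound gives $\|\xi(P)\|_q\leq CG$. Otherwise, pack $P$ from a corner with cubes of side $\eta r$. They contribute at most $\eta^{-1}Gr^{d-1}$, and leave at most $d$ boxes, each with shortest side $b<\eta r$.

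If $b<1$, such a box contributes at most $CGr^{d-1}$ by the crude bound. If $b\geq1$, pack it with at most $(r/b)^{d-1}$ cubes of side $b$, which contribute at most $Gr^{d-1}$. There remain at most $d(2r/b)^{d-2}$ boxes with sides at most $b$, which contribute at most $d2^d\eta\,\mathsf Mr^{d-1}$. Altogether $\mathsf M\leq CG+\mathsf M/2$, so $\mathsf M\leq CG$.

A box of $\R^d$ with sides $O(r)$ is a union of $O(1)$ reflected boxes of $Q$. This gives \eqref{eq:cube}, because only a fraction $O(r/L)$ of the cubes of side $r$ meet a reflecting hyperplane. Integrating $\partial_1\cdots\partial_d\psi$ expresses $\psi$ as a mixture of indicators of boxes, so we also get $\|X_r^\psi(x)\|_q\leq C_\psi G$ for all $x$.

\emph{Interior points.} Let $\chi_n$ be the uniform density on $2^{-n}\square$. Set $\psi_0=\psi$ and $\psi_{n+1}=\psi_n-\chi_n*\psi_n$. These functions are supported in a fixed ball. The commuting operators $f\mapsto f-\chi_n*f$ have norm at most $2$ on $L^\infty$, and $\|f-\chi_n*f\|_\infty\leq C2^{-n}\|\nabla f\|_\infty$. Using the latter bound for the last three factors gives $\|\psi_n\|_\infty\leq C4^{-n}\|\psi\|_{C^3}$.

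If $2^{n_1-1}\leq r<2^{n_1}$, write $\psi=\sum_{n<n_1}\chi_n*\psi_n+\psi_{n_1}$. By Hypothesis \ref{H1}, the $n$-th term contributes at most $2^nh(2^{-n}r)\int|\psi_n|\leq C_\psi2^{-n}h(2^{-n}r)$ to $\|X_r^\psi(x)\|_q$. By the crude bound, the last term contributes at most $C_\psi(1+h(1))/r$. This proves the interior estimate, in $Q$ and in its reflections. The other points form a fraction $O(r/L)$ of a period, which gives the first claim.
\end{proof}

\begin{lemma}[Summing the scales]\label{lem:sum}
Let $\alpha>1$ and $\bar\alpha=\min(\alpha,2)$. For $r\in[r_0,r_1]$, let $Z_r=r\dv Y_r$, where the $Y_r$ are smooth periodic random vector fields, jointly measurable in all variables. Suppose that $\nn{Y_r}_\alpha+\nn{Z_r}_\alpha+\nn{r\nabla Z_r}_\alpha\leq b(r)$, with $b$ bounded. Then
\[
\Big[\!\!\Big[\int_{r_0}^{r_1}Z_r\dr\Big]\!\!\Big]_\alpha\leq C_{\alpha,d}\Big(\int_{r_0}^{r_1}b^{\bar\alpha}\dr\Big)^{1/\bar\alpha}.
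\]
\end{lemma}

\begin{proof}
Let $T_r=\int_r^{r_1}Z_{r'}\,\mathrm dr'/r'$ and $\Upsilon_r=|T_r|^{\alpha-2}T_r$, so that $-r\partial_r\nn{T_r}_\alpha^\alpha=\alpha\E\av{Z_r\Upsilon_r}$. We have
\[
\nn{r\nabla T_r}_\alpha\leq b_*(r):=\int_r^{r_1}\frac r{r'}\,b(r')\frac{\mathrm dr'}{r'} ,
\]
and by Young's inequality the norm of $b_*$ in $L^{\bar\alpha}(\mathrm dr/r)$ is at most that of $b$.

If $\alpha\geq2$, an integration by parts gives $\E\av{Z_r\Upsilon_r}\leq(\alpha-1)\nn{T_r}_\alpha^{\alpha-2}bb_*$. So $y=\sup_r\nn{T_r}_\alpha$ satisfies $y^\alpha\leq Cy^{\alpha-2}\int bb_*\,\mathrm dr/r$, and the claim follows.

If $\alpha<2$, the map $t\mapsto|t|^{\alpha-2}t$ is $(\alpha-1)$-Hölder, so $\nn{\Upsilon_r(\cdot+x)-\Upsilon_r}_{\alpha'}\leq Cb_*^{\alpha-1}$ for $|x|\leq r$. Both $\Upsilon_r-\phi_r*\Upsilon_r$ and $r\nabla\phi_r*\Upsilon_r$ are bounded mixtures of such increments. Hence
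\[
\E\av{Z_r\Upsilon_r}=\E\av{Z_r(\Upsilon_r-\phi_r*\Upsilon_r)}-\E\av{Y_r\cdot r\nabla\phi_r*\Upsilon_r}\leq Cbb_*^{\alpha-1}.
\]
Integrate in $r$ and use Hölder's inequality.
\end{proof}

With \eqref{eq:H} and Lemma \ref{lem:one}, this gives, for every $\R^d$-valued test function $V$,
\begin{equation}\label{eq:sum}
\Big[\!\!\Big[\int_{r_0}^{r_1}X_r^{\dv V}\dr\Big]\!\!\Big]_q\leq C\Big(\int_{r_0}^{r_1}h^{\bar q}\dr\Big)^{1/\bar q}+CG .
\end{equation}

Let $\psi_*$ be the radial test function with $\nabla\psi_*(x)=-x\phi(x)$, and set
\[
E_r=\int_r^LX_{r'}^{\nabla\psi_*}\frac{\mathrm dr'}{r'} .
\]
Since $r\partial_r\phi_r=-\dv(x\phi_r)$, we have $-\dv E_r=\phi_r*\xi-\phi_L*\xi$. The field $E_r$ is the gradient of a function invariant under the reflections, so its normal component vanishes on $\partial Q$. Therefore $E_r$ is a flux for $\phi_r*\xi-\phi_L*\xi$, and $\av{|E_r|^p}_Q=\av{|E_r|^p}$.

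\begin{lemma}[Linearization]\label{lem:linear}
Let $1\leq p\leq q$ and $0<\eps<1$. If $J$ is a random flux for $\phi*\xi-\phi_L*\xi$, then
\[
\Big(\frac{\E[W_p^p(\mu,\overline\mu)]}N\Big)^{1/p}\leq\frac1{1-\eps}\big(\E\av{|J|^pm^{1-p}}_Q\big)^{1/p}+C_\eps\Big(G^q+\int_1^Lh^q\dr\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
For $0\leq n\leq K$, let $\mathcal B_n$ be the partition of $Q$ into cubes of side $r_n=2^{-n}L$, where $r_K\in[1,2)$. On $B\in\mathcal B_n$, let $D_n=\mu(B)/m(B)$. Put $\nu_n=D_nm$, so that $\nu_0=\overline\mu$, and
\[
U=1+\max_{n\leq K}r_n|D_n-1| .
\]
Since $\|r_n(D_n(x)-1)\|_q\leq h(r_n)/a$ and $h$ is monotone, $\E\av{U^q}_Q\leq C(G^q+\int_1^Lh^q\,\mathrm dr/r)$. Also $\nn{X_L^\phi}_q\leq CG$. It therefore suffices to prove, for each realization, that
\begin{equation}\label{eq:pathwise}
N^{-1/p}W_p(\mu,\overline\mu)\leq(1-\eps)^{-1}\av{|J|^pm^{1-p}}_Q^{1/p}+C_\eps\av{U^q+|X_L^\phi|^q}_Q^{1/q}.
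\end{equation}
If $|D_0-1|>\eps$, then $L$ and $LD_0$ are at most $C_\eps U$ everywhere, and \eqref{eq:pathwise} follows from $W_p^p\leq CL^pD_0N$. Assume now that $|D_0-1|\leq\eps$.

Let $\tau(x)$ be the first $n$ such that either $n=K$, or the cube of $\mathcal B_n$ containing $x$ has a child on which $|D_{n+1}-1|>\eps$. Then $|D_\tau-1|\leq\eps$. On a fraction at least $2^{-d}$ of each stopped cube we have $r_\tau\leq2U/\eps$, so $\av{r_\tau^q}_Q\leq C_\eps\av{U^q}_Q$. The measure $\nu=D_\tau m$ gives the same mass as $\mu$ to each stopped cube, whence
\[
W_p^p(\mu,\nu)\leq CN\av{r_\tau^p}_Q .
\]
Both $\nu$ and $\overline\mu$ are at least $(1-\eps)m$. By \eqref{eq:BB}, it remains to find a flux for $\eta=\nu-\overline\mu-(\phi*\xi-\phi_L*\xi)$ whose norm in $L^q(Q)$ is at most $C_\eps\mathsf N$, where $\mathsf N=\|U\|_{L^q(Q)}+\|X_L^\phi\|_{L^q(Q)}$. By the Hahn--Banach theorem, this amounts to $|\int_Qf\dd\eta|\leq C_\eps\mathsf N\|\nabla f\|_{L^{q'}(Q)}$ for Lipschitz $f$. We check this for each term of
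\[
\eta=(\nu-\nu_K)+(\nu_K-\phi*\mu)+(\phi*m-m)+\big(\phi_L*\xi-(D_0-1)m\big).
\]

The last term has mass zero and density at most $(|X_L^\phi|+AU)/L$ in absolute value, so Poincaré's inequality on $Q$ applies. For the second term, let $B^+$ be the $1$-neighborhood of $B\in\mathcal B_K$. On $B$, the function $\phi*f$ differs from the $m$-average of $f$ over $B$ by at most $C\int_{B^+}|\nabla f|$. This term thus contributes at most $C\sum_B\mu(B)\int_{B^+}|\nabla f|$. As $\mu(B)\leq CU$ on $B$, Hölder's inequality concludes. The third term is handled in the same way, with $m$ in place of $\mu$.

For the first term, let $d_n=\mu(B)/|B|$ on $B\in\mathcal B_n$. On such a cube, $\nu_{n+1}-\nu_n$ has mass zero and density $O(d_n)$. Poincaré's inequality in $L^1(B)$ gives
\[
\Big|\int_Qf\dd(\nu_K-\nu)\Big|\leq C\int_Q|\nabla f|\sum_{n=\tau}^Kr_nd_n .
\]
View $Q$ as a probability space with the dyadic filtration and conditional expectations $\mathsf E_n$. Then $(d_n)$ is a martingale and $\tau$ is a stopping time. For $n\geq\tau$ we have $r_nd_n\leq A(r_\tau+U)$. Hence, for all $n$,
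\[
\mathsf E_n\sum_{i\geq n\vee\tau}r_id_i\leq2\,\mathsf E_n[r_{n\vee\tau}d_{n\vee\tau}]\leq2A\,\mathsf E_n[r_\tau+U].
\]
The Garsia--Neveu lemma \cite{Garsia} states that, if $a_n\geq0$ is adapted and $\mathsf E_n\sum_{i\geq n}a_i\leq\mathsf E_nY$ for all $n$, then $\|\sum a_n\|_{L^q}\leq q\|Y\|_{L^q}$. So $\|\sum_{n\geq\tau}r_nd_n\|_{L^q(Q)}\leq C_\eps\|U\|_{L^q(Q)}$, as required.
\end{proof}

We come to the Itô formula. Let $q\geq2$, and consider a sequence of data $(N,g,\mu)$ along which $G/\Lambda\to0$. Fix finitely many step functions $t\in[0,1]\mapsto V_t^i$ whose values are even $\R^d$-valued test functions. Define $T_r=(T_r^i)_i$ by
\begin{equation}\label{eq:T}
T_r^i=\frac1\Lambda\int_r^LX_{r'}^{\dv V^i_{R^{-1}(r')}}\frac{\mathrm dr'}{r'} .
\end{equation}
By \eqref{eq:sum} and Lemma \ref{lem:one}, for $s\leq t$,
\begin{equation}\label{eq:Tbounds}
\nn{T_{R(t)}-T_{R(s)}}_q\leq C\sqrt{t-s}+C\frac G\Lambda,\qquad\nn{r\nabla T_r}_q+\nn{r\partial_rT_r}_q\leq C\frac G\Lambda .
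\end{equation}
For an even test function $\psi$, scalar or vector valued, let $\beta_\psi(\theta)=\int_0^\infty\hat\psi(k\theta)\,k\dd k$. Since $k\hat\psi_*(k\theta)=-\partial_k[\hat\phi(k\theta)]$, we have $\beta_{\psi_*}=1$. Given $\ell_0>1$, associate with $V$ the test function
\[
\widetilde V=-\int_1^{\ell_0}(\nabla\dv V)^{[\ell]}\frac{\mathrm d\ell}{\ell^2}.
\]
Its Fourier transform at $k\theta$ is $\theta\int_k^{\ell_0k}\theta\cdot\hat V(k'\theta)\,k'\dd k'$. Hence, for even $V,V'$ and every finite signed measure $\lambda$,
\begin{equation}\label{eq:symbol}
\lim_{\ell_0\to\infty}\big(\cQ_\lambda(V,\widetilde V')+\cQ_\lambda(V',\widetilde V)\big)=\int(\theta\cdot\beta_V)(\theta\cdot\beta_{V'})\dd\lambda .
\end{equation}

\begin{lemma}[Itô formula across scales]\label{lem:Ito}
Let $F$ be of class $C^2$ with $|D^2F(v)|\leq C(1+|v|^{q-2})$. Let $\zeta$ be smooth and $2$-periodic, and let $\zeta_L=\zeta(\cdot/L)$. Suppose that the $V^i$ are constant on $(s,t)$, and put $\Xi_r^{ij}=X_r^{V^i}\cdot X_r^{\widetilde V^j}$. Then
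\[
\av{\zeta_LF(T_{R(t)})}-\av{\zeta_LF(T_{R(s)})}=\frac1{\Lambda^2}\sum_{i,j}\int_{R(t)}^{R(s)}\av{\zeta_L\,\partial_{ij}F(T_r)\,\Xi_r^{ij}}\dr+\mathsf e,
\]
where, with $C$ independent of $\ell_0,s,t,\zeta$,
\begin{equation}\label{eq:Itoerr}
\limsup\E|\mathsf e|\leq\frac{C\|\zeta\|_\infty}{\ell_0},\qquad\limsup\frac1{\Lambda^2}\int_{R(t)}^{R(s)}\nn{\Xi_r^{ij}}_{q/2}\dr\leq C(t-s).
\end{equation}
\end{lemma}

\begin{proof}
We have $-r\partial_rT_r^i=\Lambda^{-1}r\dv X_r^{V^i}$. Integrating by parts over a period,
\[
-r\partial_r\av{\zeta_LF(T_r)}=-\frac1\Lambda\sum_{i,j}\av{\zeta_L\partial_{ij}F(T_r)X_r^{V^i}\cdot r\nabla T_r^j}-\frac1\Lambda\sum_i\av{\partial_iF(T_r)X_r^{V^i}\cdot r\nabla\zeta_L}.
\]
By \eqref{eq:Tbounds}, the norms $\nn{D^2F(T_r)}_{q/(q-2)}$ and $\nn{DF(T_r)}_{q'}$ are bounded. As $r\nabla\zeta_L=O(r/L)$, the last term integrates to $O(G/\Lambda)$ in $L^1(\mathbb P)$. Next,
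\[
\Lambda\,r\nabla T_r^j=\int_1^{L/r}X_{\ell r}^{\nabla\dv V^j_{R^{-1}(\ell r)}}\frac{\mathrm d\ell}{\ell^2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:H}, the range $\ell>\ell_0$ contributes to $\E|\mathsf e|$ at most
\[
\frac{C\|\zeta\|_\infty}{\Lambda^2}\int_{\ell_0<\ell<L}\int_1^{L/\ell}H(r)H(\ell r)\dr\frac{\mathrm d\ell}{\ell^2}\leq\frac{C\|\zeta\|_\infty}{\ell_0}.
\]
If $\ell_0r\leq R(s)$, the range $\ell\leq\ell_0$ gives exactly $-X_r^{\widetilde V^j}$, and
\[
\nn{\Xi_r^{ij}}_{q/2}\leq CH(r)\int_1^{\ell_0}H(\ell r)\frac{\mathrm d\ell}{\ell^2}.
\]
For fixed $\ell_0$, the remaining scales $R(s)/\ell_0<r\leq R(s)$ contribute $O(G^2/\Lambda^2)$ to all the integrals. With \eqref{eq:H}, this gives both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}}\label{sub:proof1}

We apply Lemma \ref{lem:linear} with $J=E_1$. Together with \eqref{eq:sum}, this proves \eqref{eq:smallp}. Let now $q>2$.

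\medskip\noindent
\textbf{Step 1 -- Reduction to a bound on the field:}
The error term of Lemma \ref{lem:linear} is at most $C_\eps(G+G^{1-2/q}\Lambda^{2/q})\leq\eps\Lambda+C_\eps'G$. Also $m\geq a$, and $\nn{E_1}_p\leq\nn{E_1}_2$ for $p\leq2$. So it suffices to show, for $2\leq p\leq q$, that
\[
\nn{E_1}_p\leq(1+\eps)\sqrt{(p-1)/w_d}\;\Lambda+C_\eps G .
\]
Hypothesis \ref{H1} also holds with exponent $p$, so for this purpose we may take $q=p\geq2$. If no constant $C_\eps$ works, then by \eqref{eq:sum} there is a sequence of data along which $G/\Lambda\to0$ and $\nn{E_1}_p\geq(1+\eps)\sqrt{(p-1)/w_d}\,\Lambda$. All limits below are taken along a fixed free ultrafilter on this sequence.

Let $T_r=E_r/\Lambda$, which is \eqref{eq:T} with $V^i=\psi_*e_i$. Put $y(t)=\lim\nn{T_{R(t)}}_p^p$. By \eqref{eq:Tbounds}, the convergence is uniform in $t$ and $y$ is continuous. We reach a contradiction by proving that $y(1)^{2/p}\leq(p-1)/w_d$.

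\medskip\noindent
\textbf{Step 2 -- Limiting covariances:}
Fix $t$. Call \emph{weight} a continuous function $\omega:\R^d\to\R$ that is positively homogeneous of degree $p-2$. For $p=2$, this is a constant. The map $T\mapsto\omega(T)$ is uniformly continuous from bounded subsets of $L^p$ to $L^{p/(p-2)}$. Define
\[
\mathcal C^\omega(\psi,\psi')=\lim\frac1{\Lambda^2}\int_{R(t)}^L\E\av{\omega(T_r)X_r^\psi X_r^{\psi'}}\dr .
\]
By Lemma \ref{lem:one} and \eqref{eq:H}, this symmetric bilinear form is continuous in each test function. It is nonnegative if $\omega\geq0$.

Translating $\psi$ and $\psi'$ by the same vector amounts to translating $T_r$ by $O(r)$. Replacing them by $\psi^{[\ell]}$ and $\psi'^{[\ell]}$ amounts to replacing $T_r$ by $T_{r/\ell}$, up to terms $O(G^2/\Lambda^2)$ from the ends of the integral. By \eqref{eq:Tbounds}, neither operation changes the limit.

By the Bochner--Schwartz theorem \cite[Chapter II, \S3]{GV}, a nonnegative, separately continuous, translation invariant form equals $\int\hat\psi\,\overline{\hat\psi'}\dd\mathsf s$ for a unique symmetric positive tempered measure $\mathsf s$. Invariance under $\psi\mapsto\psi^{[\ell]}$ says that $\mathsf s(\ell\,\cdot)=\ell^2\mathsf s$. So for $\omega\geq0$ we have $\mathcal C^\omega=\cQ_{\lambda^\omega}$ for a unique finite positive measure $\lambda^\omega$ on $\Sp$. The map $\omega\mapsto\lambda^\omega$ extends linearly to all weights.

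\medskip\noindent
\textbf{Step 3 -- A differential inequality:}
Let $F(v)=|v|^p$ and $\omega_0(v)=|v|^{p-2}$. Apply Lemma \ref{lem:Ito} on $(0,t)$ with $\zeta=1$, take expectations and limits, and let $\ell_0\to\infty$. By \eqref{eq:symbol},
\[
y(t)=\frac12\sum_{i,j}\int\theta_i\theta_j\dd\lambda^{\partial_{ij}F}\leq\frac{p(p-1)}2\,\lambda^{\omega_0}(\Sp).
\]
The inequality holds because $D^2F\leq p(p-1)\omega_0I_d$, so that the matrix of measures $p(p-1)\lambda^{\omega_0}I_d-(\lambda^{\partial_{ij}F})_{ij}$ is positive semidefinite. On the other hand, Fatou's lemma, Hölder's inequality and \eqref{eq:cube} give
\begin{align*}
w_d\,\lambda^{\omega_0}(\Sp)\leq\cQ_{\lambda^{\omega_0}}(1_\square)&\leq\liminf_{\delta\to0}\mathcal C^{\omega_0}(1_\square*\phi_\delta,1_\square*\phi_\delta)\\
&\leq\lim\frac1{\Lambda^2}\int_{R(t)}^L\nn{T_r}_p^{p-2}h(r)^2\dr=\int_0^ty(s)^{1-2/p}\dd s .
\end{align*}
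For $\eta>0$, the function $Y(t)=\eta+\frac{p(p-1)}{2w_d}\int_0^ty^{1-2/p}$ thus dominates $y$, and so $(Y^{2/p})'\leq(p-1)/w_d$. Letting $\eta\to0$ gives $y(1)^{2/p}\leq(p-1)/w_d$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

We first show that, seen from a uniform point, the contributions of the different scales and directions converge to the white noise $\cW$. Stochastic integrals in the direction $\theta$ can then be realized as gradients. This provides both the fluxes for the upper bound and the test functions for the lower bound.

Here $G/\Lambda\to0$. On the limit space, $z$ is uniform on $[0,1]^d$, independent of $\cW$, and known at time $0$. Put $I=\int\sigma^p\rho^{1-p}$ and $\Gamma_*=\int\theta\dd\cW$. For an even test function $\psi$ and $0\leq s<t\leq1$, define
\[
u_{s,t}^\psi=\frac1\Lambda\int_{R(t)}^{R(s)}rX_r^\psi\dr,\qquad\Gamma_{s,t}^\psi=\sigma(z)\int_{(s,t]\times\Sp}\beta_\psi(\theta)\,\theta\dd\cW .
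\]
In particular, $\nabla u_{0,1}^{\psi_*}=E_1/\Lambda$ and $\Gamma_{0,1}^{\psi_*}=\sigma\Gamma_*$. By Lemma \ref{lem:one} and \eqref{eq:sum},
\begin{equation}\label{eq:u}
\nn{u_{s,t}^\psi}_q=o(R(s)),\qquad\nn{\nabla u_{s,t}^\psi}_q=O(1),\qquad\nn{\nabla^2u_{s,t}^\psi}_q=o(1/R(t)).
\end{equation}

\medskip\noindent
\textbf{Step 1 -- The spatial law of the gradients:}
Take finitely many such functions $u_1,\dots,u_n$, and the corresponding $\Gamma_1,\dots,\Gamma_n$. Let $\zeta$ be bounded and measurable. Let $\Theta(z,v)$ be continuous and $O(1+|v|^\alpha)$ for some $\alpha<q$. We claim that, in $L^1(\mathbb P)$,
\begin{equation}\label{eq:young}
\av{\zeta_L\,\Theta(\cdot/L,\nabla u_1,\dots,\nabla u_n)}_Q\longrightarrow\EE[\zeta(z)\Theta(z,\Gamma_1,\dots,\Gamma_n)].
\end{equation}
By Fourier inversion, the Stone--Weierstrass theorem and the $L^q$ bound in \eqref{eq:u}, it suffices to treat $\Theta=\exp(\mathrm i\sum_jc_j\cdot v_j)$ with $c_j\in\R^d$. Now $\sum c_j\cdot\nabla u_j$ is the value at $r=1$ of the scalar field $T_r$ given by \eqref{eq:T} with $V_t=\sum_j1_{(s_j,t_j]}(t)\,\psi_jc_j$. Given $z$, the variable $\sum c_j\cdot\Gamma_j$ is centered Gaussian with variance $\sigma^2\int_0^1\gamma_t\dd t$, where $\gamma_t=\int(\theta\cdot\beta_{V_t})^2\dd\lambda$.

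Let $\Phi(t,\zeta)=\av{\zeta_Le^{\mathrm iT_{R(t)}}}_Q$, and let $(s,t)$ be an interval on which $V$, and so $\gamma$, is constant. By polarization, Hypothesis \ref{H4} gives
\[
\frac1{\Lambda^2}\int_{R(t)}^{R(s)}\Xi_r(Lz)\dr\longrightarrow(t-s)\,\sigma(z)^2\cQ_\lambda(V,\widetilde V).
\]
By \eqref{eq:Itoerr} and since $q>2$, this convergence holds in $L^1(\mathbb P\otimes\mathrm dz)$ and extends to $s=0$ and $t=1$. By \eqref{eq:Tbounds} and interpolation with $L^\infty$, there is $\eta>0$ such that, uniformly in $r\in[R(t),R(s)]$,
\[
\nn{e^{\mathrm iT_r}-e^{\mathrm iT_{R(s)}}}_{q/(q-2)}\leq C(t-s)^\eta+o(1).
\]
Apply Lemma \ref{lem:Ito} with $F(v)=e^{\mathrm iv}$ and with the $2$-periodization of $\zeta\in C_c^\infty((0,1)^d)$. Replace $T_r$ by $T_{R(s)}$ in the integral, let $N\to\infty$, and then let $\ell_0\to\infty$. By \eqref{eq:symbol} and \eqref{eq:Itoerr},
\[
\limsup_{N\to\infty}\E\Big|\Phi(t,\zeta)-\Phi\Big(s,\big(1-\tfrac12(t-s)\gamma\sigma^2\big)\zeta\Big)\Big|\leq C\|\zeta\|_\infty(t-s)^{1+\eta}.
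\]
As $|\Phi(t,\zeta)|\leq\int|\zeta|$, this extends to all bounded measurable $\zeta$. Iterate it along a partition of $[0,1]$ that contains the jumps of $V$, and let the mesh tend to $0$. We obtain $\Phi(1,\zeta)\to\int\zeta\exp(-\frac12\sigma^2\int_0^1\gamma_t\dd t)$ in $L^1(\mathbb P)$, which proves \eqref{eq:young}.

\medskip\noindent
\textbf{Step 2 -- Stochastic integrals as gradients:}
Call \emph{simple gradient} a finite sum
\[
Y=\sum_jF_j(z,\boldsymbol\Gamma_j)\,\Gamma_{s_j,t_j}^{\psi_j}.
\]
Here $\boldsymbol\Gamma_j$ is a finite list of variables $\Gamma_{s,t}^\psi$ with $t\leq s_j$, and $F_j$ is a smooth scalar function, compactly supported in $(0,1)^d$ times a Euclidean space.

Let $\alpha\geq2$, and let $\beta(t,\theta)$ be scalar and predictable, with $\EE(\iint\beta^2\dd t\dd\lambda)^{\alpha/2}<\infty$. We claim that $\int\beta\,\theta\dd\cW$ is a limit in $L^\alpha$ of simple gradients. First, the functions $\beta_\psi$ are dense in $L^2(\lambda)$. Indeed, every smooth even function on the sphere is $\beta_\psi$ for a Schwartz function $\psi$: take for $\hat\psi$ its product with a radial bump. Such a $\psi$ can then be approximated by even test functions. Next, every $f\in L^2(\lambda)$ equals $\sum_i\theta_i(\theta_if)$, and $\sigma>0$. So $z$ and the $\Gamma_{s,t}^\psi$ with $t\leq t_0$ generate the $\sigma$-field $\mathcal F_{t_0}$ of the past at time $t_0$, and the variables $\sigma(z)F(z,\boldsymbol\Gamma)$ are dense in $L^\alpha(\mathcal F_{t_0})$. The claim now follows from the density of elementary integrands and the Burkholder--Davis--Gundy inequality.

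With a simple gradient $Y$ we associate the smooth function on $Q$
\[
f_Y=\sum_jF_j(\cdot/L,\nabla\mathbf u_j)\,R(s_j)\sin\big(u_{s_j,t_j}^{\psi_j}/R(s_j)\big),
\]
where $\mathbf u_j$ is the list corresponding to $\boldsymbol\Gamma_j$. It vanishes near $\partial Q$. When we differentiate it, the terms in which the derivative falls on $F_j$ are bounded by $C|u_{s_j,t_j}^{\psi_j}|/L+CR(s_j)|\nabla^2\mathbf u_j|$. They tend to $0$ in $L^q$ by \eqref{eq:u}, because $R(t)\geq R(s_j)$ for $t\leq s_j$. In the other terms, the cosine tends to $1$ in probability. Hence, for $\alpha<q$,
\[
\E\Big\langle\Big|\nabla f_Y-\sum_jF_j(\cdot/L,\nabla\mathbf u_j)\nabla u_{s_j,t_j}^{\psi_j}\Big|^\alpha\Big\rangle_Q\longrightarrow0 .
\]
Consequently, \eqref{eq:young} remains true when some of the pairs $(\nabla u_j,\Gamma_j)$ are replaced by pairs $(\nabla f_Y,Y)$.

\medskip\noindent
\textbf{Step 3 -- The upper bound:}
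Let $v$ be admissible in \eqref{eq:kappa}. With $\Omega_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$ and $\beta_{ij}=v_i\theta_j-v_j\theta_i$, we have
\[
v=\theta+\sum_{i<j}\beta_{ij}\,\Omega_{ij}\theta .
\]
Choose simple gradients $Y_{ij}$ close to $\int\sigma\beta_{ij}\theta\dd\cW$ in $L^q$. The fields $\Omega_{ij}\nabla f_{Y_{ij}}$ are divergence free and vanish near $\partial Q$. So $J=E_1+\Lambda\sum_{i<j}\Omega_{ij}\nabla f_{Y_{ij}}$ is a flux for $\phi*\xi-\phi_L*\xi$. The error term of Lemma \ref{lem:linear} is $o(\Lambda)$. That lemma, Hypothesis \ref{H3} and Step 2 yield
\[
\limsup_{N\to\infty}\frac{\E[W_p^p(\mu,\overline\mu)]}{N\Lambda^p}\leq\EE\Big[\rho^{1-p}\Big|\sigma\Gamma_*+\sum_{i<j}\Omega_{ij}Y_{ij}\Big|^p\Big].
\]
The right side can be made arbitrarily close to $I\,\EE|\int v\dd\cW|^p$. Hence the left side is at most $I\kappa_p(\lambda)$.

\medskip\noindent
\textbf{Step 4 -- Duality for the limit problem:}
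In this step the variables depend on $\cW$ only. The number $\kappa_p(\lambda)^{1/p}$ is the distance in $L^p$ from $\Gamma_*$ to the space of integrals $\int b\dd\cW$, with $b$ bounded, predictable and orthogonal to $\theta$. By the Hahn--Banach theorem, some $Y_0$ in the unit ball of $L^{p'}$ annihilates this space and satisfies $\EE[\Gamma_*\cdot Y_0]=\kappa_p(\lambda)^{1/p}$. The variable $-Y_0(-\cW)$ has the same properties. Averaging the two, we may assume that $\EE[Y_0]=0$.

By the martingale representation theorem, $Y_0=\int y\dd\cW$ for a predictable $y$. Let $y^\perp$ be the component of $y$ orthogonal to $\theta$. Testing with $b=y^\perp/(1+|y^\perp|)$ shows that $y^\perp=0$.

If $p=1$, put $Y_1=Y_0$. If $p>1$, let $Y_1$ be the continuous martingale closed by $Y_0$, stopped when its modulus reaches a large level. In both cases $Y_1$ is bounded, lies in the unit ball of $L^{p'}$, and has the form $\int\beta\,\theta\dd\cW$ with $\beta$ square integrable. Moreover, $\EE[\Gamma_*\cdot Y_1]$ is as close to $\kappa_p(\lambda)^{1/p}$ as we wish.

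\medskip\noindent
\textbf{Step 5 -- A Lipschitz test function:}
Let $Y=(\sigma/\rho)^{p-1}Y_1$, and let $M>0$ be a bound for $|Y|$, with $M=1$ if $p=1$. Then $\EE[\sigma\Gamma_*\cdot Y]=I\,\EE[\Gamma_*\cdot Y_1]$, and $\EE[\rho|Y|^{p'}]\leq I$ if $p>1$.

We use the following case of Müller's truncation theorem \cite{Muller}. If $f_n\in W^{1,1}_{\rm loc}(\R^d)$ and $\int(|\nabla f_n|-M)_+\to0$, then there are $(M+o(1))$-Lipschitz functions $\tilde f_n$ with $|\{f_n\neq\tilde f_n\}|\to0$. For large $n$ and almost everywhere,
\[
|\nabla f_n-\nabla\tilde f_n|\leq(|\nabla f_n|-M)_++(2M+1)1_{\{f_n\neq\tilde f_n\}}.
\]
Rescaling $Q$ to the unit cube and arguing by contradiction, we find for each $\eps\in(0,1)$ a number $\delta\in(0,\eps)$, independent of $L$, with this property. If $f_0$ is smooth, vanishes near $\partial Q$ and $\av{(|\nabla f_0|-M)_+^2}_Q\leq\delta^2$, then some $(M+\eps)$-Lipschitz $f$ satisfies $\av{|\nabla f-\nabla f_0|^2}_Q\leq\eps^2$.

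Choose a simple gradient $Y'$ with $\EE|Y-Y'|^2<\delta^2$. By Step 2, with probability tending to $1$, the property applies to $f_0=f_{Y'}$, and the resulting $f$ satisfies
\begin{equation}\label{eq:test}
\frac1\Lambda\av{\nabla f\cdot E_1}_Q\geq I\,\EE[\Gamma_*\cdot Y_1]-C\eps,\qquad\av{\rho(\cdot/L)|\nabla f|^{p'}}_Q\leq I+C\eps\quad(\text{if }p>1).
\end{equation}
For the second bound we used that $v\mapsto\min(|v|,M+1)^{p'}$ is Lipschitz. The constant $C$ depends on $M$ but not on $\eps$.

\medskip\noindent
\textbf{Step 6 -- The lower bound:}
Let $r=\Lambda^2$. The condition $g(N)=o(\Lambda_N)$ says that $\mathrm d\log\Lambda^2/\mathrm d\log L\to0$, so $\int_1^xh(r')^2\,\mathrm dr'/r'=O(\sqrt x)$. Hence $r=o(L)$ and, by \eqref{eq:sum}, $\nn{E_1-E_r}_q=o(\Lambda)$. Write $\overline\mu=D_0m$, where $\|D_0-1\|_q\leq CG/L\to0$. Then
\[
\int_Q\phi_r*f\dd(\mu-\overline\mu)=\int_Q\nabla f\cdot E_r+\int_Qf\,\big(\phi_L*\xi-(D_0-1)\phi_r*m\big).
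\]
In the last integral, $f$ has oscillation $O(L)$, and it is paired with a density of mass zero and of mean size $O(G/L)$. Therefore
\begin{equation}\label{eq:pairing}
\int_Q\phi_r*f\dd(\mu-\overline\mu)=N\av{\nabla f\cdot E_1}_Q+o(N\Lambda).
\end{equation}
Here and below, the error terms are small in probability, uniformly over $(M+1)$-Lipschitz $f$.

If $p=1$, the left side of \eqref{eq:pairing} is at most $(1+\eps)W_1(\mu,\overline\mu)$. If $p>1$, let $\Pi$ be an optimal coupling of $\overline\mu$ and $\mu$, and let $\Psi=\phi_r*|\nabla f|^{p'}$. By the inequalities of Jensen and Hölder, the left side of \eqref{eq:pairing} is at most
\[
W_p(\mu,\overline\mu)\Big(\int\!\!\int_0^1\Psi(x+t(y-x))\dd t\dd\Pi(x,y)\Big)^{1/p'}.
\]
The function $\Psi$ is $(C/r)$-Lipschitz, and $\int|x-y|\dd\Pi=O(N\Lambda)$ in probability by Step 3. Since $r\gg\Lambda$, the double integral equals
\[
\int_Q\Psi\dd\overline\mu+o(N)=D_0\int_Q|\nabla f|^{p'}\,\phi_r*m+o(N)=N\av{\rho(\cdot/L)|\nabla f|^{p'}}_Q+o(N),
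\]
where we used Hypothesis \ref{H3} and $r=o(L)$.

Let $Z_N=W_p^p(\mu,\overline\mu)/(N\Lambda^p)$ and $c=I\kappa_p(\lambda)$. Combine these estimates with \eqref{eq:test}, let $\eps\to0$, and then let $\EE[\Gamma_*\cdot Y_1]$ approach $\kappa_p(\lambda)^{1/p}$. We get $\mathbb P(Z_N<c-\eta)\to0$ for every $\eta>0$. Since $\E|Z_N-c|=\E[Z_N]-c+2\E[(c-Z_N)_+]$, Step 3 completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:CLT}}

Let $Z_r=(X_r^\psi)^2$. For fixed $y\in\R^d$,
\[
Z_r(x+ry)-Z_r(x)=r\dv_x\Big(y\int_0^1Z_r(x+try)\dd t\Big).
\]
Apply Lemma \ref{lem:sum} with $\alpha=q/2>1$ and $b=CH^2$. The integral of this difference against $\mathrm dr/r$, over any range of scales, has norm at most $CG^{2-2/\bar\alpha}\Lambda^{2/\bar\alpha}=o(\Lambda^2)$. In Hypothesis \ref{H4} we may thus replace $Z_r$ by $\bar Z_r=\frac1n\sum_{i=1}^nZ_r(\cdot+ry_i)$, for any fixed $y_1,\dots,y_n$. After a change of variables, the quantity to study is
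\[
\int_s^t\frac{\bar Z_{R(u)}(Lz)}{h(R(u))^2}\dd u .
\]
Potter's bounds \cite[Theorem 1.5.6]{BGT} give $\tilde h\leq Ch$. By Lemma \ref{lem:one}, for large $N$ the integrand is bounded in $L^{q/2}(\mathbb P)$, uniformly in $u\in[s,t]$ and in $z$ in a compact subset of $(0,1)^d$.

For each $u$ and almost every $z$, the Cramér--Wold device shows that the integrand converges in law to $\sigma(z)^2\frac1n\sum_i\gamma(y_i)^2$. Here $\gamma$ is the centered stationary Gaussian field with covariance $c(y)=\cQ_\lambda(\psi,\psi(\cdot+y))$. The average $\frac1n\sum_i\gamma(y_i)^2$ has mean $\cQ_\lambda(\psi)$ and variance $2n^{-2}\sum_{i,j}c(y_i-y_j)^2$. The spectral measure of $\gamma$ has no atoms. By Wiener's lemma, this variance is therefore arbitrarily small for suitable points $y_i$, obtained by sampling many independent points in a large cube. Uniform integrability and dominated convergence in $(u,z)$ conclude the proof. \qed

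\subsection{Proof of Corollary \ref{cor:DPP}}

Let $f$ be a test function or $1_\square$. For $r\geq1$,
\[
\frac{\Var\int f(x/r)\dd\mu(x)}{r^2h(r)^2}=\frac1{4\pi^2}\int|\hat f(k)|^2\,\frac{\mathsf S(k/r)}{h(r)^2}\dd k .
\]
The ratio $\mathsf S(k/r)/h(r)^2$ tends to $1$ for $k\neq0$. By Potter's bounds and $\mathsf S\leq1$, it is at most $C(|k|^{1/2}+|k|^{-1/2})$, which is integrable against $|\hat f|^2$. So the left side is bounded, and it tends to $\int f^2=\cQ_{\lambda_{\rm u}}(f)/(2\pi)$.

For Hermitian determinantal processes, $\E|\mu(B)-\E\mu(B)|^q\leq C_q(1+\Var(\mu(B))^{q/2})$ \cite[Proposition 7]{BDG}. As $rh(r)$ is bounded below, Hypothesis \ref{H1} holds for every $q$ with a multiple $c_qg$ of $g$.

Soshnikov's theorem \cite[Theorem 1]{Soshnikov} implies that linear statistics of uniformly bounded, compactly supported functions $f_r$ are asymptotically Gaussian, provided that their variance tends to infinity and $\E\int|f_r|\dd\mu$ is bounded by a power of it. This applies to $f_r=f(\cdot/r)$ when $f\neq0$. By stationarity, the condition of Proposition \ref{prop:CLT} holds with $\lambda=\lambda_{\rm u}$ and $\sigma^2=1/(2\pi c_q^2)$. Theorem \ref{thm:exact} gives the result. \qed

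\end{document}
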